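# Deflation beyond the linear regime: dimension-free computation of fixed points with an unknown trouble space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deflation stabilizes a fixed-point iteration by treating a few trouble modes separately. Its existing theory is linear or local, although it is often used to reach a steady state from a limit cycle. This paper gives a global theory for Lipschitz self-maps of a bounded convex set in any normed space. Assume that some iterate of the map contracts distances, up to terms measured in an unknown and possibly curved trouble space of dimension $d$. We construct a deterministic black-box algorithm that reaches a residual $\varepsilon$ from any initial guess with $O(\varepsilon^{-d})$ evaluations, uniformly in the ambient dimension. The count drops to $O(\log(1/\varepsilon))$ if there are finitely many fixed points and the residual bounds the distance to them linearly. For every integer $d\ge2$ the exponent $d$ is optimal, even for randomized algorithms. The assumption cannot be replaced by its linearization: smooth maps whose Jacobian has rank at most two can require exponentially many evaluations in the ambient dimension. Only evaluations are counted, and the constants are large.

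*Keywords:* Fixed-point iterations, deflation, global convergence, oracle complexity, squeezing property, unstable steady states

*2020 MSC:* 65H10, 65J15, 65Y20, 47H10

## 1. Introduction

Steady states of discretized PDEs are commonly computed by iterating a map $F$, such as a Picard step or a pseudo-time step. When the steady state is unstable, the iterates settle on a limit cycle or a more complicated attractor. The Recursive Projection Method (RPM) [2] and BoostConv [3] try to repair this using only evaluations of $F$. They rest on the belief that the cost of the repair depends on the few modes that cause the trouble, and not on the size of the mesh.

Kalfoun, Pierrot and Cagnol [1] unified these methods in the linear case under the name of Deflated Fixed-Point Iterations (DFPI). Their analysis uses either a nearly invariant trouble space or a minimization principle. Much less is known for nonlinear maps. The convergence theorem for RPM is local [2]. The recent analysis of BoostConv does not cover the recovery of a divergent iteration [4]. Anderson acceleration can diverge even on smooth contractions [5].

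Some structure is necessary. Finding a point of residual $\varepsilon$ for a Lipschitz self-map of $[0,1]^N$, with $N\ge2$ fixed, takes $\Theta(\varepsilon^{-(N-1)})$ evaluations [6, 7]. The dimension-free global guarantees that we know of require nonexpansiveness or a relaxation of it. Diakonikolas [8] reviews and extends them, and asks which other expansive maps are tractable. Under an error bound the dependence on $\varepsilon$ becomes logarithmic, but the bound of [9] is still exponential in $N$.

In this article we prove a global form of the belief behind deflation, for Lipschitz self-maps of a bounded convex set. The Lipschitz constant is arbitrary.

- One algorithm converges, at a cost independent of the ambient dimension, for every map with the covering property that underlies finite-dimensional attractors (Theorem 1). With a trouble space of dimension $d$ it needs $O(\varepsilon^{-d})$ evaluations. It is told neither the trouble space nor any constant.
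- In a Hilbert space, if a single step contracts up to $k$ unknown Lipschitz functionals, $(C/\varepsilon)^k$ evaluations suffice (Theorem 2). This covers the Picard iteration for the steady Navier–Stokes equations at any Reynolds number, on any divergence-free discretization.
- The exponent $d$ is optimal for curved trouble spaces of integer dimension $d\ge2$ (Theorem 3). It is one more than the exponent for a $d$-dimensional cube.
- Having at most two trouble modes in every linearization is not enough: the cost can then be exponential in $N$ (Theorem 4).

Several ideas come from earlier work. The hypotheses are versions of the squeezing and quasi-stability conditions for dissipative systems [10, 11]. The packing argument is a quantitative, multiscale form of Darbo's theorem [12]. The passage from an iterate of $F$ to $F$ itself follows the mod $p$ and genus approach of Steinlein to asymptotic fixed point theory [13, 14], with markers like those used in topological dynamics [15]. We claim no novelty for the existence of fixed points. The lower bounds use hidden paths [6], embedded through codes [16] and revealed one random direction at a time [17].

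Section 2 states the hypotheses and the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 relates the hypotheses to DFPI, RPM and incompressible flow.

## 2. Formulation of the method

### 2.1. Nonlinear trouble spaces

Let $D$ be a convex subset of a real normed space, scaled so that $\operatorname{diam}D\le1$. Let $F:D\to D$ be $L$-Lipschitz, with $L\ge2$. Write $\operatorname{res}(x)=\|F(x)-x\|$, and call $x$ an *$\varepsilon$-fixed point* if $\operatorname{res}(x)\le\varepsilon$. Throughout, $0<\varepsilon<1$. Since $L\ge 2$,

$$\|F^t(x)-x\|\le L^t\operatorname{res}(x).\tag{1}$$

An algorithm pays for each evaluation of $F$. Computations on stored vectors are free.

Our general hypothesis is the following *covering property*.

**(Cov)** There are integers $m\ge1$, $M\ge2$ and a number $\rho\in(0,1)$ such that, for every $B\subset D$ of diameter at most $r$, the set $F^m(B)$ is a union of $M$ sets of diameter at most $\rho r$.

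This is the standard route to the bound $\log M/\log(1/\rho)$ on the fractal dimension of an attractor [10, 11]. It allows limit cycles, chaos and nonsmooth maps.

A metric space $\mathbf Z$ is *$(K,d)$-homogeneous*, with $d>0$, if for $0<r\le R$ every subset of diameter at most $R$ is a union of at most $K(R/r)^d$ sets of diameter at most $r$. Every normed space of dimension $d$ is $(5^d,d)$-homogeneous. We say that $F$ has a *trouble space of dimension $d$* if the following holds.

**(Tr)** There are a $(K,d)$-homogeneous space $\mathbf Z$, an $L$-Lipschitz map $\varphi:D\to\mathbf Z$, an integer $m\ge1$ and $\rho\in[0,1)$ such that, for all $x,y\in D$,

$$\|F^m(x)-F^m(y)\|\le\rho\|x-y\|+\sum_{t=0}^{m-1}\operatorname{dist}\big(\varphi(F^t(x)),\varphi(F^t(y))\big).\tag{2}$$

Thus two trajectories approach each other unless they differ in the trouble space. Neither $\mathbf Z$ nor $\varphi$ is available to the algorithm.

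For $\kappa\ge1$ and $0<\delta\le1$, let $\mathcal N_\kappa(\delta)$ be the least number of sets of diameter at most $\kappa\delta$ that cover $R_\delta=\{x\in D:\operatorname{res}(x)\le\delta\}$.

**Lemma 1.** *In the following statements, all constants depend only on those of the hypothesis.*

*(i) (Cov) implies $\mathcal N_\kappa(\delta)\le M\delta^{-\log M/\log(1/\rho)}$ for some $\kappa$.*

*(ii) (Tr) implies (Cov), and $\mathcal N_\kappa(\delta)\le K(L/\delta)^d$ for some $\kappa$.*

PROOF. (i) By (1) and (Cov), a subset of $R_\delta$ of diameter at most $r$ splits into $M$ sets of diameter at most $\rho r+2L^m\delta$. So $R_\delta$ splits into $M^u$ sets of diameter at most $\rho^u+2L^m\delta/(1-\rho)$. Take the least $u$ with $\rho^u\le\delta$.

(ii) Iterating (2), we may assume $\rho\le1/4$, at the price of a larger $m$. Let $\operatorname{diam}B\le r$. For each $t<m$, split $\varphi(F^t(B))$ into at most $K(4mL^m)^d$ sets of diameter at most $r/(4m)$. Take the common refinement of the induced partitions of $B$. By (2), $F^m$ maps each piece to a set of diameter at most $r/2$. This gives (Cov).

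For $x,y\in R_\delta$, (1) and (2) give

$$(1-\rho)\|x-y\|\le m\operatorname{dist}(\varphi(x),\varphi(y))+2(m+1)L^m\delta.$$

It remains to split $\varphi(D)$ into at most $K(L/\delta)^d$ sets of diameter at most $\delta$. □

### 2.2. Main formulation

The algorithm $\mathcal A(n,p,\Lambda)$ has positive integer parameters $n\le p$ and $\Lambda$. Put $\delta_j=2^{-j}$. The algorithm keeps a list of *nodes*. A node $a$ consists of a point $x_a\in D$ and a level $\ell_a\ge0$. The first node is the initial guess $x_0$, at level $0$.

When a node is created, the vectors $F^t(x_a)$, $0\le t\le p$, are stored. The algorithm stops if $\operatorname{res}(x_a)\le\varepsilon$. Otherwise it chooses an integer $j\ge0$, a set $\mathcal P$ of nodes called *parents*, and a convex combination

$$x=\sum_{a\in\mathcal P}\sum_{t=n}^{p}c_{a,t}F^t(x_a)\tag{3}$$

subject to two conditions:

- **(A)** Every parent satisfies $\ell_a\ge j$, $\ \|x-x_a\|<\Lambda\delta_j$ and $\operatorname{res}(x_a)<\Lambda\delta_j$.
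- **(B)** Every node $b$ of level $j+1$ satisfies $\|x-x_b\|>\delta_{j+1}$.

Then $x$ becomes a node of level $j+1$. Any such choice is called an *admissible step*. By (A), every node satisfies

$$\operatorname{res}(x_a)\le2(L+2)\Lambda\,\delta_{\ell_a}.\tag{4}$$

Like Anderson acceleration, the method recombines past iterates. It solves no least-squares problem, and it may return to a coarse level at any time. The inequalities in (A) and (B) are strict, so an admissible step, if one exists, can be found by enumerating rational coefficients.

### 2.3. Interpolation of the history

For a given list of nodes and $y\in D$, define

$$\beta_a(y)=\min\Big\{1,\Big(2-\frac{\|y-x_a\|}{\delta_{\ell_a}}\Big)_+\Big\},\qquad \alpha_a=\beta_a\prod_{b:\,\ell_b>\ell_a}(1-\beta_b),\qquad \theta_a=\frac{\alpha_a}{\sum_b\alpha_b}.$$

The first node has $\beta_a\equiv1$. Among the nodes with $\beta_a(y)>0$, one of highest level has $\alpha_a(y)>0$. So the $\theta_a$ form a continuous partition of unity on $D$.

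Let $j(y)$ be the lowest level of a node with $\theta_a(y)>0$. By construction,

$$\theta_a(y)>0\ \Rightarrow\ \|y-x_a\|<2\delta_{j(y)},\qquad\quad \ell_b>j(y)\ \Rightarrow\ \|y-x_b\|>\delta_{\ell_b}.\tag{5}$$

Hence the interpolants $G_t(y)=\sum_a\theta_a(y)F^t(x_a)$ satisfy

$$\|G_t(y)-F^t(y)\|\le2L^t\delta_{j(y)}.\tag{6}$$

## 3. Convergence of the method

### 3.1. Main results

In this subsection $F$ satisfies (Cov). Replacing $(m,M)$ by $(um,M^u)$, we may assume $\rho=1/2$. Fix

$$n=m\lceil4+m\log_2L\rceil.$$

For $t\ge n$, write $t=um+v$ with $0\le v<m$. Then $2^{-u}L^v\le1/16$. So $F^t$ maps a set of diameter at most $r$ onto a union of at most $M^t$ sets of diameter at most $r/16$.

We show first that the nodes of one level cannot accumulate, and then that the algorithm never gets stuck.

**Proposition 1.** *Let $p\ge n$, $\Lambda$ and $A$ be given. In any run of $\mathcal A(n,p,\Lambda)$, a set of diameter at most $A\delta_j$ contains at most $n_0$ nodes of level $j$, where $n_0$ depends only on $L,m,M,p,\Lambda,A$.*

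PROOF. We may assume $A\ge4\Lambda$. For $j\in\mathbb Z$, let $X_j$ be the set of nodes of level at least $j$. We prove the following by induction on $b\ge0$. There is $N_b$, depending only on $b$ and the listed constants, such that for every $j\in\mathbb Z$, every subset of $X_j$ of diameter at most $A\delta_j$ is a union of $N_b$ sets of diameter at most $2^{-b}A\delta_j$.

We can take $N_0=1$. For the induction step, let $Y\subset X_{j+1}$ have diameter at most $A\delta_{j+1}$, and let $Y'$ be the set of parents of its nodes. By (A), we have $Y'\subset X_j$ and

$$\operatorname{diam}Y'\le(A/2+2\Lambda)\delta_j\le A\delta_j.$$

Put $r=2^{-b}A\delta_j$ and $W=\bigcup_{t=n}^pF^t(Y')$. By the induction hypothesis, $W$ is a union of $N'=pM^pN_b$ sets of diameter at most $r/16$. By (A) and (1), $\operatorname{diam}W\le(A+2L^p\Lambda)\delta_j$.

Choose one point in each nonempty piece of $W$, and let $\Delta$ be the convex hull of these points. Every point of $\operatorname{conv}W$ is within $r/16$ of $\Delta$. Subdividing the simplex of coefficients splits $\Delta$ into $N''$ sets of diameter at most $r/8$. The number $N''$ depends only on $N'$ and on the bound for $\operatorname{diam}W/r$, so it does not depend on $j$.

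Therefore $\operatorname{conv}W$ is a union of $N''$ sets of diameter at most $r/4=2^{-(b+1)}A\delta_{j+1}$. By (3), $Y\subset\{x_0\}\cup\operatorname{conv}W$, so we can take $N_{b+1}=N''+1$.

Finally, choose $b$ with $2^b\ge A$. By (B), a set of diameter at most $\delta_j$ contains at most one node of level $j$. So $n_0=N_b$ works. □

The restriction $t\ge n$ in (3) is essential to this argument, but it makes admissible steps harder to find. Brouwer's theorem gives a fixed point of $G_p$. That point may lie near a periodic orbit and have a large residual, in which case (A) fails. We exclude this obstruction by a degree count modulo a prime $p$.

For a cyclic sequence $z=(z_i)_{i\in\mathbb Z_p}$ in $D$, put

$$\operatorname{def}z=\max_i\|z_{i+1}-F(z_i)\|,\qquad\operatorname{dia}z=\max_{i,i'}\|z_i-z_{i'}\|.$$

The words *invariant* and *equivariant* refer to the cyclic shift of indices. A *pattern* is a vector $\lambda\in[0,1]^{\mathbb Z_p}$ with $\max_i\lambda_i=1$, such that distinct indices in its support are at cyclic distance at least $n$.

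**Lemma 2.** *There are a prime $p\ge n$ and $\eta>0$, depending only on $L,m,M$, with the following property. Let $H\subset D$ be compact. Let $S\subset H^p$ be compact and invariant, with $\operatorname{dia}z>0$ and $\operatorname{def}z\le\eta\operatorname{dia}z$ on $S$. Then there is a continuous map $z\mapsto\lambda(z)$ from $H^p$ to the patterns that is equivariant on an invariant, relatively open set $\Omega\supset S$ containing no constant sequence.*

The proof is given in Appendix A. Fix these $p$ and $\eta$, and set

$$C_1=4pL^p,\qquad\Lambda=\lceil C_1/\eta+C_1+2L+3\rceil.$$

**Proposition 2.** *With these parameters, an admissible step exists at every stage of the algorithm.*

PROOF. Suppose that at some stage there is none. Let $H$ be the convex hull of the stored vectors. For a pattern $\lambda$, define $\Phi_\lambda:H^p\to H^p$ by

$$\Phi_\lambda(z)_i=\sum_{t=1}^p\omega_{i,t}\,G_t(z_{i-t}),\qquad\omega_{i,t}=\lambda_{i-t}\prod_{0<u<t}(1-\lambda_{i-u}).$$

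This is a convex combination, since $\sum_t\omega_{i,t}=1-\prod_u(1-\lambda_u)=1$. Let $z=\Phi_\lambda(z)$, and let $j=\min\{j(z_i):\lambda_i>0\}$.

*Step 1: $\operatorname{def}z\le C_1\delta_j$.* Shift the indices so that $\lambda_0=1$, and put $e_i=\|z_i-F^i(z_0)\|$ for $0\le i\le p$. For $1\le i\le p$ we have $\omega_{i,t}=0$ when $t>i$. So (6) gives

$$e_i\le\max_{1\le t\le i}L^t(2\delta_j+e_{i-t}).$$

By induction, $e_i\le2iL^i\delta_j$. Hence $\|z_{i+1}-F(z_i)\|\le e_{i+1}+Le_i\le C_1\delta_j$ for $0\le i<p$.

*Step 2: $\operatorname{dia}z>C_1\delta_j/\eta$.* Suppose not. Choose $i$ with $\lambda_i>0$ and $j(z_i)=j$, and put $x=z_i$. Condition (B) holds by (5).

If $\omega_{i,t}>0$, then both $i$ and $i-t$ lie in the support of $\lambda$, so $t\ge n$. Thus $x$ has the form (3). Each parent has $\theta_a(z_{i-t})>0$ for some $t$ with $\lambda_{i-t}>0$. It follows that $\ell_a\ge j$ and $\|x_a-z_{i-t}\|<2\delta_j$. Consequently

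$$\|x-x_a\|\le\operatorname{dia}z+2\delta_j,\qquad\operatorname{res}(x_a)\le\operatorname{dia}z+\operatorname{def}z+2(L+1)\delta_j.$$

Both bounds are less than $\Lambda\delta_j$. So (A) holds and the step is admissible, a contradiction.

*Step 3: the degree.* Let $\ell$ be the highest level in the list. By Steps 1 and 2, all fixed points of all the maps $\Phi_\lambda$ lie in the compact invariant set

$$S=\{z\in H^p:\ \operatorname{def}z\le\eta\operatorname{dia}z,\ \ \operatorname{dia}z\ge C_1\delta_\ell/\eta\}.$$

Take $\lambda(z)$ and $\Omega$ from Lemma 2. Let $V=\operatorname{span}H$, which is finite-dimensional. Let $\pi:V^p\to H^p$ apply one fixed continuous retraction $V\to H$ to each entry, and put $\Psi(z)=\Phi_{\lambda(\pi z)}(\pi z)$.

The map $\Psi$ is continuous and bounded, so $\mathrm{Id}-\Psi$ has total Brouwer degree $1$. Its zeros lie in $S$, and hence in the open set $O=\pi^{-1}(\Omega)$. On $O$ the map is equivariant. The shift acts freely there, because $p$ is prime and $O$ contains no constant sequence.

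So $\mathrm{Id}-\Psi$ defines a section of the vector bundle $(O\times V^p)/\mathbb Z_p$ over the manifold $O/\mathbb Z_p$. Approximate it by a smooth section transverse to zero, closely enough to preserve the degree on a relatively compact invariant neighborhood of $S$. The zeros of the lifted map come in orbits of $p$ points. Along an orbit the Jacobians are conjugate, so their determinants have the same sign. The degree is therefore divisible by $p$, a contradiction. □

**Theorem 1.** *There is a deterministic algorithm, given only $\varepsilon$, a point $x_0\in D$ and evaluations of $F$, with the following property. Let $D$ be convex of diameter at most $1$, and let $F:D\to D$ be $L$-Lipschitz and satisfy (Cov). Then, for every $\kappa\ge1$, the algorithm returns an $\varepsilon$-fixed point after at most*

$$C\sum_{0\le i\le\log_2(1/\varepsilon)}\mathcal N_\kappa(2^{-i})$$

*evaluations. The constant $C$ depends only on $L,m,M,\rho,\kappa$.*

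PROOF. Run $\mathcal A(n,p,\Lambda)$ with the parameters above. By Proposition 2, it continues until it finds an $\varepsilon$-fixed point.

Choose $i_0$ with $2^{i_0}\ge2(L+2)\Lambda$, and apply Proposition 1 with $A=\kappa2^{i_0}$. Each level $j<i_0$ has at most $n_0$ nodes, because $\operatorname{diam}D\le A\delta_j$. By (4), the nodes of level $i_0+i$ lie in $R_{2^{-i}}$, so there are at most $n_0\,\mathcal N_\kappa(2^{-i})$ of them. A node of such a level with $2^{-i}\le\varepsilon$ ends the run. Each node costs $p$ evaluations, which gives the bound.

To remove the need to know the parameters, enumerate all triples $(n,p,\Lambda)$ and interleave their runs. Give the $\nu$-th run the evaluation slots whose numbers are odd multiples of $2^{\nu-1}$, and skip these slots if that run has no admissible step. The bound is multiplied by at most $2^\nu$, where $\nu$ is the rank of the triple above. □

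**Corollary 1.** *The algorithm of Theorem 1 uses at most*

*(i) $C\varepsilon^{-\log M/\log(1/\rho)}$ evaluations under (Cov);*

*(ii) $C\varepsilon^{-d}$ evaluations under (Tr);*

*(iii) $C|\Sigma|\,(1+\log(1/\varepsilon))$ evaluations under (Cov), if $\Sigma$ is a finite set of fixed points and $\operatorname{dist}(x,\Sigma)\le\kappa\operatorname{res}(x)$ on $D$ for some $\kappa\ge1$.*

*In each case $C$ depends only on $L$ and the constants of the hypotheses, and not on the normed space or its dimension.*

PROOF. For (i) and (ii), apply Lemma 1 and sum a geometric series. In case (iii), $\mathcal N_{2\kappa}(\delta)\le|\Sigma|$ for all $\delta$. □

### 3.2. Dependence on the number of trouble modes

The constant produced by Proposition 1 is an iterated exponential. In the setting closest to RPM, a simpler algorithm gives a single exponential in the number of trouble modes. Exponential dependence is unavoidable, even when the ambient space is $\mathbb R^k$ (see Theorem 4).

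**Theorem 2.** *Let $D$ be a convex set of diameter at most $1$ in a Hilbert space. Let $F:D\to D$ and $\varphi:D\to\mathbb R^k$ be $L$-Lipschitz, with $k\ge1$, and suppose that for some $\rho\in[0,1)$,*

$$\|F(x)-F(y)\|\le\rho\|x-y\|+\|\varphi(x)-\varphi(y)\|_2\qquad(x,y\in D).\tag{7}$$

*A deterministic algorithm that knows $\rho$, but not $\varphi$, $k$ or $L$, finds an $\varepsilon$-fixed point with at most $(C/\varepsilon)^k$ evaluations. Here $C$ depends only on $L$ and $\rho$.*

PROOF. Put $\rho_1=(2\rho+1)/3$ and $q=(\rho+2)/3$. Use the construction of Section 2.3 with $\delta_j=q^j$ and $p=1$. At each step, take a fixed point $x$ of $G_1$ in the convex hull of the stored vectors, which exists by Brouwer's theorem. Make $x$ a node of level $j(x)+1$, whose parents are the nodes with $\theta_a(x)>0$. Stop when a node has residual at most $\varepsilon$. By (5) and (6), the nodes of level $j$ are $\delta_j$-separated and have residual at most $2L\delta_j/q$.

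For a finite set $Y$, let $\operatorname{gw}(Y)=\mathbb E\max_{y\in Y}\langle g,y\rangle$, where $g$ is a standard Gaussian vector in a finite-dimensional subspace containing $Y$. This quantity does not increase on passing to a subset of the convex hull. We use two classical facts [18, Chapter 7]:

- (Sudakov–Fernique.) If the increments of one centered Gaussian process have variances at most those of another, then its expected maximum is at most that of the other.
- (Sudakov.) A $\delta$-separated set $Y$ has $\operatorname{gw}(Y)\ge c\,\delta\sqrt{\log|Y|}$, with $c>0$ absolute.

Put $B=(1-\rho^2/\rho_1^2)^{-1/2}$. By (7) and Cauchy–Schwarz,

$$\|F(x)-F(y)\|^2\le\rho_1^2\|x-y\|^2+B^2\|\varphi(x)-\varphi(y)\|_2^2.$$

The first fact then gives

$$\operatorname{gw}(F(Y))\le\rho_1\operatorname{gw}(Y)+BL\sqrt k\,\operatorname{diam}Y.\tag{8}$$

Let $A=\max\{4/(1-q),\,(2+4L/q)/(1-\rho)\}$. At any stage of the run, let $u_j$ be the largest value of $\operatorname{gw}(Y)$ over sets $Y$ of nodes of level at least $j$ with $\operatorname{diam}Y\le A\delta_j$. Put $u_j=0$ if there is no such node.

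The set $X$ of all nodes lies in the convex hull of $\{x_0\}\cup F(X)$. Hence $\operatorname{gw}(X)\le\operatorname{gw}(F(X))+1$, and (8) gives $u_0\le(1+BL\sqrt k)/(1-\rho_1)$.

For a set counted in $u_{j+1}$, the parents have level at least $j$ and form a set of diameter at most $(Aq+4)\delta_j\le A\delta_j$. So

$$u_{j+1}\le\rho_1u_j+ABL\sqrt k\,\delta_j.$$

Since $\rho_1<q$, it follows that $u_j\le C\sqrt k\,\delta_j$ for all $j$. By the second fact, a set of diameter at most $A\delta_j$ contains at most $e^{Ck}$ nodes of level $j$.

Now cover $\varphi(D)$ by at most $(3L/\delta_j)^k$ balls of radius $\delta_j$. By (7) and the residual bound, the nodes of level $j$ that $\varphi$ maps into one ball form a set of diameter at most $A\delta_j$. So level $j$ has at most $(C/\delta_j)^k$ nodes. Every node except the last has $2L\delta_j/q>\varepsilon$, and summing over these levels proves the theorem. □

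## 4. Optimality of the results

In this section algorithms may be randomized, and must succeed with probability at least $1/2$ on every map of the class considered. An evaluation may return the whole germ of $F$ at the query point, so derivatives do not help. Both lower bounds come from one construction.

### 4.1. A hidden path

Let $d\ge2$, let $1/\delta$ be a positive integer, and let $Q=[0,1]^d$. Let $c_0=0,c_1,\dots,c_T$ be a path with steps of length $\delta$ that visits each point of $Q\cap\delta\mathbb Z^d$ exactly once. We also allow $d=0$. Then $Q$ is a point, $\delta=1$, and $T\ge1$ is arbitrary.

Let $D$ be the Euclidean product of $Q$ and the ball of radius $\delta$ in $\mathbb R^N$. Write its points as $x=(v,\delta w)$ with $\|w\|\le1$. We rescale to diameter $1$ only at the end.

Let $e_0,\dots,e_T$ be independent uniform unit vectors in $\mathbb R^N$. Let $\mathcal E$ be the event that $|\langle e_i,e_j\rangle|\le1/100$ for all $i\ne j$.

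Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t\in[i,i+1]$, put $c(t)=c_i+\chi(t-i)(c_{i+1}-c_i)$, and define $e(t)$ in the same way. Extend both by constants outside $[0,T]$. The hidden path is $\Gamma(t)=(c(t),\delta e(t))$.

On $\mathcal E$, for $t\in[0,T]$,

$$u\in\operatorname{conv}\{e_j:|j-t|\ge1\}\quad\Longrightarrow\quad\|u-e(t)\|\ge0.48.\tag{9}$$

To see this, take the inner product with a vector $e_i$ of weight at least $1/2$ in $e(t)$.

Call $t\in[0,T]$ *active* at $x$ if $\|x-\Gamma(t)\|<\delta/5$. By (9), two active values differ by less than $2$. Fix a smooth function $\beta\ge0$ equal to $1$ on $[0,1/100]$ and to $0$ on $[1/25,\infty)$, and define

$$\mu(x)=C_0\int_0^T\beta\Big(\frac{\|x-\Gamma(t)\|^2}{\delta^2}\Big)dt,\qquad\tau(x)=\frac{C_0}{\mu(x)}\int_0^Tt\,\beta\Big(\frac{\|x-\Gamma(t)\|^2}{\delta^2}\Big)dt.$$

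Since $\|\Gamma'\|=O(\delta)$, we can choose the absolute constant $C_0$ so that $\mu\ge4$ within distance $\delta/20$ of the path. Where $\mu>0$, the mean $\tau$ is within $2$ of every active value.

Let $V(v)$ have coordinates $(v_i-10\delta)_+$. Put $\chi_r=\chi(\mu(x)-r)$ and $t_x=\tau(x)-5+10\chi_3$. The map is

$$F(x)=\Big((1-\chi_1)V(v)+\chi_1c(t_x),\ \ \delta\big[(1-\chi_2)e_0+\chi_2e(t_x)\big]\Big).\tag{10}$$

The value $t_x$ is needed only where $\mu>1$, and $F$ maps $D$ into $D$. Points far from the path drift to its start. Points close to it move forward along it, and points in an intermediate layer move backward.

**Lemma 3.** *On $\mathcal E$, the map $F$ is Lipschitz with a constant depending only on $d$. The value $T$ is active at every $(\delta/20)$-fixed point.*

PROOF. The active values lie in an interval of length $2$. So $\|\nabla\mu\|=O(1/\delta)$, and $\|\nabla\tau\|=O(1/\delta)$ where $\mu\ge1$. In that region $\|V(v)-c(t_x)\|=O(\delta)$. Together with $\|\Gamma'\|=O(\delta)$, this gives the Lipschitz bound.

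Now let $\operatorname{res}(x)\le\delta/20$. If $F(x)$ lies on the path, then $\mu(x)\ge4$. We consider three cases.

*Case $\mu\le1$.* Then $F(x)=(V(v),\delta e_0)$. If $V(v)\ne0$, some coordinate moves by $10\delta$. So $F(x)=\Gamma(0)$, which contradicts $\mu<4$.

*Case $1<\mu<3$.* Then $t_x=\tau-5$. Let $t$ be active. If $\tau\le5$, then $t\le7$ and all coordinates of $v$ are less than $8\delta$. So again $F(x)=\Gamma(0)$, a contradiction. If $\tau>5$, the second component of $F(x)$ involves only vectors $e_j$ with $j\le t-1$. By (9), $\operatorname{res}(x)\ge0.48\delta-0.2\delta$, a contradiction.

*Case $\mu\ge3$.* Then $F(x)$ lies on the path, so $\mu\ge4$. Hence $F(x)=\Gamma(t')$ with $t'=\min\{\tau+5,T\}$. The value $t'$ is active, so it is within $2$ of $\tau$. This forces $t'=T$. □

**Lemma 4.** *Suppose that $8(T+1)^2\le e^{N/20000}$. An algorithm that finds a $(\delta/20)$-fixed point with probability at least $1/2$, for every map (10) arising from $\mathcal E$, needs at least $\lfloor T/6\rfloor$ evaluations in the worst case.*

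PROOF. Suppose that fewer suffice. Count the output as a final query, so that each query number $\nu$ satisfies $6\nu\le T$.

Let $F_J$ be defined by (10) with both integrals restricted to $[0,J]$. It depends only on the $e_j$ with $j\le J+5$. Simulate the algorithm, answering its $\nu$-th query $(v_\nu,\delta w_\nu)$ with $F_{6\nu}$. Then $w_\nu$ is independent of the $e_j$ with $j\ge6\nu$.

For $\|w\|\le1$ and a uniform unit vector $e$, we have $\mathbb P(|\langle w,e\rangle|>1/100)\le2e^{-N/20000}$. By a union bound, with probability at least $3/4$ the event $\mathcal E$ holds and $|\langle w_\nu,e_j\rangle|\le1/100$ for all $\nu$ and all $j\ge6\nu$.

In that case $\|w_\nu-e(t)\|\ge0.48$ for all $t\ge6\nu$, as in (9). So $F=F_{6\nu}$ near the $\nu$-th query, and the simulation coincides with the true run. Moreover $T$ is not active at the output, so the algorithm fails by Lemma 3.

Hence the probability that $\mathcal E$ holds and the algorithm succeeds is at most $1/4$. By assumption it is at least $\frac34\cdot\frac12$, a contradiction. □

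### 4.2. The exponent $d$

**Theorem 3.** *For every integer $d\ge2$ there are $L,K,c>0$ with the following property. For each $\varepsilon<c$ there is a convex set $D$ of diameter $1$, in a Euclidean space of dimension $O(\log(1/\varepsilon))$, on which finding an $\varepsilon$-fixed point takes at least $c\,\varepsilon^{-d}$ evaluations. This holds for the class of $L$-Lipschitz self-maps that satisfy (Tr) with $K$, $d$, $m=1$ and $\rho=0$.*

PROOF. For the map (10) on $\mathcal E$, take $\varphi=F$ and $\mathbf Z=F(D)$. Then (2) holds with $m=1$ and $\rho=0$. We check that $\mathbf Z$ is $(K,d)$-homogeneous, with $K$ depending only on $d$.

The points with $\mu\le2$ are mapped into the cube $Q\times\{\delta e_0\}$, which is homogeneous of dimension $d$. The other points are mapped into the patches

$$\Pi_i=\big\{\big(c(t),\ \delta[(1-b)e_0+b\,e(t)]\big):\ t\in[i,i+1],\ b\in[0,1]\big\}.$$

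The patch $\Pi_i$ lies within $2\delta$ of $(c_i,0)$, and $\Pi_0$ is planar. For $i\ge1$, the coordinates $\chi(t-i)$ and $b$ make $\Pi_i$ bi-Lipschitz to a square of side $\delta$, with absolute constants. Indeed, the first component controls $\chi(t-i)$, and the second then controls $b$, because $\|e(t)-e_0\|\ge0.48$.

Consider a subset of $\bigcup_i\Pi_i$ of diameter at most $R$, and let $r\le R$. If $r\ge10\delta$, it suffices to cover its projection on $Q$ by $O((R/r)^d)$ sets of diameter $r/2$. If $r<10\delta$, it meets $O((1+R/\delta)^d)$ patches. Its part in each patch splits into $O((1+\min\{R,\delta\}/r)^2)$ sets of diameter at most $r$. Since $d\ge2$, the total is again $O((R/r)^d)$.

Finally, $T\ge\delta^{-d}$ and $1\le\operatorname{diam}D\le\sqrt{d+4}$. Choose $\delta$ of order $\varepsilon$ with $\delta\ge20\sqrt{d+4}\,\varepsilon$, and $N$ of order $\log T$. Apply Lemma 4 and rescale $D$. □

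Together with Corollary 1(ii), this shows that the complexity of this class is $\Theta(\varepsilon^{-d})$, with or without randomization.

### 4.3. Trouble modes of the Jacobian

One might hope to replace (Tr) by the assumption that each Jacobian has few trouble modes, which may vary from point to point. This fails even if all other modes are annihilated in one step.

**Theorem 4.** *There are absolute constants $c>0$ and $K_1,K_2,\dots$ such that the following holds for all large $N$. Consider the smooth self-maps $F$ of the Euclidean unit ball of $\mathbb R^N$ whose $j$-th derivative is bounded by $K_j$ for every $j\ge1$, and whose Jacobian has rank at most $2$ everywhere. Finding a $(1/20)$-fixed point in this class takes at least $e^{cN}$ evaluations.*

PROOF. Take $d=0$ and $T=\lfloor e^{N/50000}\rfloor$. The map (10) is constant where $\mu\le1$. Where $\mu>0$ it is a smooth function of the two scalars $\mu$ and $\tau$. So it is smooth, and its Jacobian has rank at most $2$.

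On $\mathcal E$, the active values at any point lie in an interval of length $2$. So the derivatives of each order of $\mu$, and of $\tau$ on $\{\mu\ge1\}$, are bounded independently of $N$ and $T$. The same holds for $\Gamma$, and hence for $F$. Lemma 4 gives the bound. □

## 5. Incorporation of existing settings

### 5.1. Linear DFPI and RPM

Let $G$ be the Richardson iteration matrix and $Q_R$ a projection onto a trouble space. The error matrix of DFPI [1] is $E=G(\mathrm{Id}-Q_R)$, and

$$G^m=E^m+\sum_{t=0}^{m-1}E^{m-1-t}GQ_RG^t.$$

If DFPI converges from every initial guess, then $\|E^m\|<1$ for some $m$. Inequality (2) follows, with $\varphi$ a multiple of $Q_R$. So (2) extends to nonlinear maps the assumption that some static deflation converges, whether or not its trouble space is invariant.

For a nonlinear map, the global form of the RPM assumption is that $(\mathrm{Id}-Q_R)F$ is a contraction in some equivalent norm, for a bounded projection $Q_R$ of rank $k$. Iterating this estimate gives (Tr) in the original norm, with $\varphi=Q_RF$, $d=k$ and $m$ large enough. Corollary 1 then applies without knowledge of the projection or of the adapted norm.

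### 5.2. Steady incompressible flow

Consider a bounded domain in $\mathbb R^2$ or $\mathbb R^3$. Let $V_h$ be any closed subspace of the divergence-free fields in $H_0^1$, with norm $\|\nabla\cdot\|_{L^2}$. For viscosity $\nu$ and force $f$, the Picard map sends $u\in V_h$ to the solution $w\in V_h$ of

$$\nu(\nabla w,\nabla v)+((u\cdot\nabla)w,v)=\langle f,v\rangle\qquad(v\in V_h).$$

Testing with $w$ shows that $F$ maps $V_h$ into the ball of radius $R=\|f\|_{H^{-1}}/\nu$. Subtracting two such equations and testing with the difference of the solutions gives

$$\|F(u)-F(u')\|\le(cR/\nu)\,\|u-u'\|_{L^4},$$

where $c$ depends only on the domain.

The embedding $H_0^1\subset L^4$ is compact. So there is an orthogonal projection $P_k$ of finite rank $k$ in $H_0^1$ such that $(cR/\nu)\|g-P_kg\|_{L^4}\le\|g\|/2$ for all $g$. Hence (7) holds with $\rho=1/2$ and $\varphi$ a multiple of $P_k$.

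By Theorem 2, $(C/\varepsilon)^k$ linear solves suffice to reach a residual $2R\varepsilon$ from any initial guess in the ball. The numbers $C$ and $k$ depend only on the domain and on $\|f\|_{H^{-1}}/\nu^2$, and not on $V_h$. No smallness of the data or uniqueness of the solution is assumed.

## 6. Conclusion

For Lipschitz self-maps of a bounded convex set, an unknown trouble space of dimension $d$ is enough for global convergence in $O(\varepsilon^{-d})$ evaluations, whatever the ambient dimension. Neither invariance nor a minimization principle is needed. The exponent is optimal for integers $d\ge2$, and a bound on the number of trouble modes of each Jacobian cannot replace the hypothesis.

These results concern the number of evaluations. The constant in Theorem 1 is very large, and the search for an admissible step is expensive, so the method is not proposed as a practical solver. The lower bound of Theorem 3 also uses a curved trouble space. For $\mathbf Z=\mathbb R^d$, the optimal exponent lies between $d-1$ and $d$, and we have not determined it.

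## Appendix A. Breaking the cyclic symmetry

In this section we prove Lemma 2. Recall that (Cov) holds with $\rho=1/2$. Put

$$k_0=\lfloor\log_2M\rfloor+1,\qquad s=3M^4k_0,$$

and fix a prime $p>6n\,2^s$. It is essential that $s$ does not depend on $p$. We impose finitely many upper bounds on $\eta$, each depending only on $L,m,M$.

Every cyclic sequence satisfies $\|z_{i+t}-F^t(z_i)\|\le L^t\operatorname{def}z$ for $t\ge0$. This has two consequences.

- **Covering.** Suppose that a family of sequences has all its entries in a set $B\subset D$ of diameter at most $R$, and all its defects are at most $e$. Each entry is then within $L^{um}e$ of $F^{um}(B)$. So the entries form a union of $M^u$ sets of diameter at most $2^{-u}R+2L^{um}e$.
- **Separation.** If $i\ne j$, then $\|z_{i+t}-z_{j+t}\|\le L^p(\|z_i-z_j\|+2\operatorname{def}z)$ for $0\le t<p$. Since $j-i$ generates $\mathbb Z_p$, the diameter $\operatorname{dia}z$ is at most $p$ times this bound. Put $\gamma=1/(2pL^p)$ and require $\eta\le\gamma/2$. Then $\|z_i-z_j\|\ge\gamma\operatorname{dia}z$ on $S$.

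**Lemma 5.** *For $\eta$ small enough, there is a continuous equivariant map $w:H^p\to[0,\infty)^{\mathbb Z_p}$ such that $w(z)$ has between $1$ and $s$ positive entries for every $z\in S$.*

PROOF. *Localization.* For $r=1,\frac12,\frac14,\dots$, let $S_r=\{z\in S:r\le\operatorname{dia}z<2r\}$. Among the entries of the sequences in $S_r$, choose a maximal set $Y_r$ with mutual distances at least $r$. For $y\in Y_r$, define the *region*

$$U_{r,y}=\{z\in H^p:\ r/2<\operatorname{dia}z<4r,\ \ \max_i\|z_i-y\|<4r\}.$$

The regions are open and invariant, and they cover $S$. By compactness there are finitely many.

A sequence $z$ lies in at most $3M^4$ regions. Indeed, at most three values of $r$ are possible. For each of them, the relevant points $y$ are entries of sequences in $S_r$ that stay within $6r$ of $z_0$. By the covering estimate with $u=4$, these points lie in $M^4$ sets of diameter at most $3r/4+4L^{4m}\eta r$. This is less than $r$ for small $\eta$, so each set contains at most one of them.

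*One region.* Fix $U=U_{r,y}$. For any given $u$ and small enough $\eta$, the entries of the sequences in $S\cap U$ form a union of $M^u$ sets of diameter at most $9\cdot2^{-u}r$. We use this for two values of $u$.

First take $u_0$ with $9\cdot2^{-u_0}\le\gamma/8$. This gives at most $M^{u_0}$ points $y_b$ such that every entry is within $\gamma r/8$ of one of them. Define

$$h(x)=\sum_b\xi_b\min\Big\{1,\Big(2-\frac{8\|x-y_b\|}{\gamma r}\Big)_+\Big\},$$

where the $\xi_b$ are independent and uniform on $[0,1]$. The function $h$ is Lipschitz with constant $8M^{u_0}/(\gamma r)$.

For a second value $u$, split $S\cap U$ into at most $M^u$ classes according to the set that contains $z_0$. If $8\eta\le2^{-u}$, two members of a class satisfy $\|z_i-z_i'\|\le10L^p2^{-u}r$ for all $i$. Hence

$$|h(z_i)-h(z_i')|\le\zeta:=C_22^{-u},\qquad C_2=80M^{u_0}L^p/\gamma.$$

Choose a representative $z^*$ of a class and a set $I$ of $k_0+1$ indices. By the separation estimate, for each $i\in I$ one of the bumps in $h$ equals $1$ at $z_i^*$ and vanishes at the other entries of $z^*$. Condition on the coefficients of all the remaining bumps. The values $h(z_i^*)$, $i\in I$, are then independent, with densities at most $1$. So they are all within $3\zeta$ of one another with probability at most $(6\zeta)^{k_0}$.

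Since $2^{k_0}>M$, we can fix $u$ so large that

$$2^pM^u(6C_22^{-u})^{k_0}<1.$$

There is then a choice of $h$ for which this event occurs for no class and no $I$. Define

$$w_i^U(z)=\big(h(z_i)-\max_jh(z_j)+\zeta\big)_+.$$

This map is continuous and equivariant. On $S\cap U$ it has between $1$ and $k_0$ positive entries.

*Gluing.* For each region $U$, let $\psi_U\ge0$ be a continuous invariant function that is positive exactly on $U$. Then $w=\sum_U\psi_Uw^U$ has the required properties. □

PROOF OF LEMMA 2. Let $\mathcal I$ be the family of sets $I\subset\mathbb Z_p$ with $1\le|I|\le s$. Translations act freely on $\mathcal I$, because $p>s$ is prime. Write $|i|$ for the cyclic distance from $i\in\mathbb Z_p$ to $0$.

We choose $\iota(I)\in\mathbb Z_p$ for $I\in\mathcal I$ so that

$$\iota(I+i)=\iota(I)+i,\qquad|\iota(I)-\iota(J)|\ge3n\quad\text{whenever }J\subsetneq I.$$

This is done by induction on the size of $I$, for one set in each translation orbit. At each choice fewer than $6n\,2^s<p$ values are forbidden.

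Call $\iota(I)$ and $\iota(I)+2n$ the *markers* of $I$. The markers of a chain of sets are pairwise at distance at least $n$. Each set has at least one marker $i$ with $|i|\ge n$.

With $w$ from Lemma 5, put

$$g_I(z)=\Big(\min_{i\in I}w_i(z)-\max_{i\notin I}w_i(z)\Big)_+,\qquad g=\max_{I\in\mathcal I}g_I.$$

For each $z$, the sets with $g_I(z)>0$ form a chain. The function $g$ is invariant and vanishes on constant sequences. It is positive on $S$, as one sees by taking $I$ to be the support of $w(z)$. After rescaling $w$, we have $S\subset\Omega:=\{g>3\}$.

Let $[x]=\min\{1,x_+\}$, and let $\lambda_i^\circ$ be the maximum of $[g_I]$ over the sets $I$ that have $i$ as a marker. The map $\lambda^\circ$ is continuous and equivariant, and distinct indices in its support are at distance at least $n$. Define

$$\lambda_i=\begin{cases}\lambda_i^\circ,&|i|\ge n,\\ [g-2]\,\lambda_i^\circ,&0<|i|<n,\\ [g-2]\,\lambda_0^\circ+[2-g],&i=0.\end{cases}$$

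If $g\le1$, then $\lambda_0=1$. If $g\ge1$, some set with $g_I\ge1$ has a marker $i$ with $|i|\ge n$, and $\lambda_i=1$. So $\max_i\lambda_i=1$ in all cases.

If $g\ge2$, the support of $\lambda$ lies in that of $\lambda^\circ$. If $g<2$, it consists of $0$ and of the indices $i$ in the support of $\lambda^\circ$ with $|i|\ge n$. So $\lambda(z)$ is always a pattern. It depends continuously on $z$, and on $\Omega$ it equals the equivariant map $\lambda^\circ$. □
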